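\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[boxruled,lined]{algorithm2e}

\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ket}[1]{|#1\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\ev}{ev}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\begin{document}

\title{Sharp quantum query bounds for learning multilinear polynomials over large finite fields}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A multilinear polynomial of degree $d$ in $n$ variables over $\F_q$ has $N=\sum_{i\le d}\binom ni$ coefficients. Montanaro showed that, for constant $d$, learning it takes $\Theta(n^{d-1})$ quantum queries. Suppose that $n$ exceeds an absolute constant and that $q$ is large enough in terms of $n$. We prove that for all $4\le d\le n$ the bounded-error query complexity is precisely $\lfloor N/(n+1)\rfloor+1$, and for $d=3$ we determine it to within one query. Under the same assumptions on $n$ and $q$, we give an exact algorithm using $(1+o(1))N/(n+1)$ queries for all $3\le d\le n$. For constant $d\ge3$, the bounded-error complexity is $(1+o(1))N/(n+1)$ whenever $n$ and $q$ both tend to infinity, at any relative rate.
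\end{abstract}

\section{Introduction}

How many evaluations of an unknown polynomial are needed to learn its coefficients? Classically the answer is the number of coefficients. A quantum computer can do better. Bernstein and Vazirani \cite{BV} recover a linear form on $\F_2^n$ from one query, and Montanaro \cite{Mon} showed that a saving of order $n$ persists for multilinear polynomials of any constant degree. Here we find the precise saving when the field is large.

Let $P_{n,d}$ be the space of polynomials
\[ f(x)=\sum_{S\subseteq[n],\,|S|\le d}\alpha_S\prod_{i\in S}x_i \]
over $\F_q$, and let $N=N_{n,d}=\sum_{i\le d}\binom ni$ be its dimension. A query to $f$ is the map $\ket{x}\ket{y}\mapsto\ket{x}\ket{y+f(x)}$. We write $Q$ for the least number of queries with which every $f\in P_{n,d}$ can be identified with probability at least $2/3$, and $Q_E$ for the least number with which this can be done with certainty. The main theorem of \cite{Mon} is
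\begin{equation}\label{eq:old}
Q_E\le 1+\sum_{i=1}^d2^{i-1}\binom n{i-1}.
\end{equation}
For constant $d$ the right-hand side is asymptotic to $d\,2^{d-1}N/(n+1)$.

Let $V$ be the dual space of $P_{n,d}$, and let $\ev_x\in V$ be evaluation at $x$. Define
\[ \sigma_k(x_1,y_1,\dots,x_k,y_k)=\sum_{j=1}^k y_j\ev_{x_j}\qquad(x_j\in\F_q^n,\ y_j\in\F_q), \]
and let $R_k\subseteq V$ be the image of $\sigma_k$. Put $\chi(z)=e^{2\pi i\Tr(z)/p}$, where $\Tr$ is the trace to the prime field $\F_p$. The dimension argument of \cite{CDHS,CCH} gives the following lower bound.

\begin{prop}\label{prop:lower}
For every $q$ and all $3\le d\le n$, we have $Q_E\ge Q\ge\lfloor N/(n+1)\rfloor+1$.
\end{prop}

\begin{proof}
In the Fourier basis of the answer register, a query multiplies $\ket{x}\ket{y}$ by $\chi(yf(x))$. After $k$ queries the state is therefore $\sum_{T\in R_k}\chi(T(f))\ket{\phi_T}$, for vectors $\ket{\phi_T}$ independent of $f$. These $q^N$ states lie in a space of dimension at most $|R_k|$, so the average success probability is at most $|R_k|/q^N$. Take $k=\lfloor N/(n+1)\rfloor\ge2$ and $M=q^{n+1}$. The order of the summands in $\sigma_k$ is irrelevant, so $|R_k|\le\binom{M+k-1}k\le\frac{M+1}{2M}M^k<\frac23q^N$.
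\end{proof}

Our main result is that, over large fields, this bound is attained.

\begin{thm}\label{thm:main}
There are an absolute constant $n_0$ and a function $q_0$ such that, for $n\ge n_0$, $q\ge q_0(n)$ and $4\le d\le n$,
\[ Q=\Big\lfloor\frac N{n+1}\Big\rfloor+1. \]
The same holds for $d=3$ if $n\not\equiv2\pmod3$. For $d=3$ and $n\equiv2\pmod 3$, at most one further query is needed. The algorithm is nonadaptive and fails with probability $O_n(1/q)$.
\end{thm}

The leading term can also be reached with no error at all.

\begin{thm}\label{thm:exact}
For $n\ge n_0$, $q\ge q_0(n)$ and $3\le d\le n$, we have $Q_E=(1+O(n^{-1/5}))N/(n+1)$. For $d\ge5$ the relative error is $O(1/n)$. The implied constants are absolute.
\end{thm}

For constant degree and bounded error, the field need not be large compared with $n$.

\begin{thm}\label{thm:fixed}
For each $d\ge3$, all $n\ge d$ and all $q$,
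\[ Q=\Big(1+O_d\big((\log q)^{-1/2}+n^{-1/2}\big)\Big)\frac N{n+1}. \]
\end{thm}

These results concern queries only; the algorithms are not claimed to be time-efficient. We do not determine the leading constant over small fields such as $\F_2$. For every $q\ge3$, however, a short argument removes the factor $2^{d-1}$ from (\ref{eq:old}); see Proposition \ref{prop:small}.

The closest earlier work concerns arbitrary polynomials of degree $d$. Childs, van Dam, Hung and Shparlinski \cite{CDHS} settled the univariate case, and conjectured that in $n$ variables $\lfloor\binom{n+d}d/(n+1)\rfloor+1$ queries suffice for large $q$. Theorem \ref{thm:main} proves the multilinear counterpart of this conjecture in the stated range. Chen, Childs and Hung \cite{CCH} obtained $\frac d{n+d}\binom{n+d}d$ queries for large $q$, which for constant $d$ is asymptotically $d$ times our bound.

The proofs borrow several ideas from the study of secant varieties. Our degeneration is in the spirit of the differential Horace method \cite{AH,BO}, the induction of Abo, Ottaviani and Peterson \cite{AOP}, and Draisma's tropical method \cite{Dra}. For $d=n$ in characteristic zero, the dimension of the image of $\sigma_k$ was found by Catalisano, Geramita and Gimigliano \cite{CGG}. Over a finite field the dimension is not enough, because a dominant map can miss most rational points. The main new step, Proposition \ref{prop:codim}, shows in every characteristic that the relevant Jacobian drops rank only in codimension two. Theorem \ref{thm:exact} uses a finite-field form of a criterion of Buczy\'nski and Micha{\l}ek \cite{BM}, who applied it to the maximal rank of three-way tensors over real and algebraically closed fields.

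\section{Proof of Theorem \ref{thm:main}}

All of our quantum algorithms are instances of the following lemma.

\begin{lem}[\cite{CDHS,CCH}]\label{lem:quantum}
Algorithm \ref{alg} makes $k$ queries and outputs each $f\in P_{n,d}$ correctly with probability $|R_k|/q^N$.
\end{lem}

\begin{algorithm}[H]
Fix one preimage under $\sigma_k$ of each $T\in R_k$, and prepare the uniform superposition of these preimages\;
Apply the phases $\chi(y_jf(x_j))$, $1\le j\le k$, using $k$ queries in parallel\;
Replace each preimage by its image, obtaining $|R_k|^{-1/2}\sum_{T\in R_k}\chi(T(f))\ket T$\;
Measure in the basis $q^{-N/2}\sum_{T\in V}\chi(T(g))\ket T$, $g\in P_{n,d}$, and output $g$\;
\caption{Learning $f$ from sums of $k$ evaluations}\label{alg}
\end{algorithm}

The lemma follows by computing the overlap of the final state with the basis vector for $g=f$. So we must show that $R_k$ is almost all of $V$.

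We now take coefficients in an algebraically closed field $\K$ of any characteristic. Homogenising each variable separately, we regard $f\in P_{n,d}$ as a form of degree $(1,\dots,1)$ on $(\PP^1)^n$. A \emph{simple point} imposes the condition that $f$ vanishes there. A \emph{double point} imposes the $n+1$ conditions that $f$ and its first derivatives vanish in a local chart, that is, that $f$ is singular there. Points are \emph{independent} if all their conditions are linearly independent. A $k$-tuple of points is \emph{bad} if some nonzero $f\in P_{n,d}$ is singular at all of them.

A hypersurface in a product of projective lines \emph{involves} a coordinate, or a point, if its equation has positive degree in it. It then projects onto the space of the remaining coordinates. This gives an observation that we use repeatedly:
\begin{itemize}
\item[$(*)$] If a system generically has only the zero solution even after the point $p$ is deleted, then an irreducible hypersurface along which it has a nonzero solution does not involve $p$.
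\end{itemize}

\begin{prop}\label{prop:codim}
Let $n\ge n_0$. Put $k=\lfloor N/(n+1)\rfloor+1$ if $d\ge4$, and $k=\lceil N/(n+1)\rceil+1$ if $d=3$. The bad $k$-tuples have codimension at least two in $((\PP^1)^n)^k$.
\end{prop}

We combine this with a result due in characteristic zero to Panyushev, Premet and Yakimova \cite[Theorem 1.1]{PPY}, who build on work of Skryabin. Appendix \ref{app:closed} gives a proof valid in every characteristic.

\begin{lem}\label{lem:closed}
Let $\Sigma=(\Sigma_1,\dots,\Sigma_N)$ be forms of a common positive degree in variables $p_1,\dots,p_M$. If the differential of $\Sigma$ is surjective outside a set of codimension at least two, then $\K(\Sigma)$ is algebraically closed in $\K(p_1,\dots,p_M)$.
\end{lem}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Take $k$ as in Proposition \ref{prop:codim}. For $d=3$ we have $N=\binom{n+3}3-n(n+1)$, which is divisible by $n+1$ exactly when $n\not\equiv2\pmod3$. So $k$ is the claimed number of queries in all cases.

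Let $\Sigma:(\K^2)^{nk}\to V$ be the sum of the $k$ evaluations of the homogenised polynomial. Its components are forms of degree $n$. If its differential is not surjective at some point, then either one of the $nk$ vectors in $\K^2$ is zero or the corresponding $k$-tuple is bad. Hence Lemma \ref{lem:closed} applies. Moreover $\Sigma$ is the composite of $\sigma_k$ with the dominant rational map that dehomogenises each point. Therefore $\sigma_k$ is dominant, and the function field of $V$ is algebraically closed in that of the domain of $\sigma_k$. It follows that the generic fibre of $\sigma_k$ is geometrically irreducible.

The map $\sigma_k$ is defined over $\mathbb Z$, and the points of $\mathbb A^N_{\mathbb Z}$ with nonempty, geometrically irreducible fibre form a constructible set \cite[9.7.7]{EGA}. This set contains the generic point in every characteristic. In characteristic zero it thus contains the locus where some nonzero integer polynomial does not vanish. The same polynomial serves for all but finitely many primes, and each remaining prime has a polynomial of its own. So the exceptional $T\in\F_q^N$ lie on a hypersurface of degree $O_n(1)$, and form a fraction $O_n(1/q)$ of the space.

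Every other fibre is geometrically irreducible, defined over $\F_q$, and of degree $O_n(1)$. By the Lang--Weil estimate \cite{LW}, it has an $\F_q$-point once $q\ge q_0(n)$. Thus $|R_k|/q^N=1-O_n(1/q)$. Lemma \ref{lem:quantum} and Proposition \ref{prop:lower} complete the proof.
\end{proof}

To prove Proposition \ref{prop:codim} we need two lemmas, proved in Appendices \ref{app:stat} and \ref{app:mixed}. The first adapts the stationarity argument of \AA dlandsvik and of Blomenhofer and Casarotti; see \cite{BC}.

\begin{lem}\label{lem:stat}
Let $d\ge1$.
\begin{enumerate}
\item[(a)] Let $\mathcal B$ be an irreducible family of tuples of points of $\K^n$, invariant under translating, rescaling and permuting the $n$ coordinates. Let $\tau_i$ be the rank of the conditions imposed on $P_{n,i}$ by double points at a general member. Then no nonzero $f\in P_{n,d}$ is singular on $\lceil\max_{0\le i\le d}N_{n,i}/\tau_i\rceil+\tau_d$ general members of $\mathcal B$.
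\item[(b)] If $j(n+1)\le N-\binom n2$, then $j$ general double points are independent on $P_{n,d}$.
\end{enumerate}
\end{lem}

\begin{lem}\label{lem:mixed}
Let $m\ge3$ and $e\ge2$. Consider $j$ double and $s$ simple points as conditions on $P_{m,e}$. Suppose that $j$ general double points are independent and that $s_0:=N_{m,e}-j(m+1)\ge3$.
\begin{enumerate}
\item[(a)] The system generically has maximal rank. If $s\ne s_0$, an irreducible hypersurface along which the rank is not maximal involves no simple point.
\item[(b)] Suppose also that $j\le1$ or $s_0\ge3m^2$. If $s\ne s_0$, there is no such hypersurface. If $s=s_0$, the determinant of the system is irreducible. It has degree $1$ in each coordinate of a simple point and degree $m-1$ in each coordinate of a double point.
\end{enumerate}
\end{lem}

Let $\Delta(n,d)$ be the least integer $\Delta\ge0$ such that $j$ general double points are independent on $P_{n,d}$ whenever $j(n+1)\le N-\Delta$. We allow $d>n$ here. The next lemma is the core of the argument.

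\begin{lem}\label{lem:step}
Let $n$ exceed a suitable absolute constant, and let $d\ge4$. Suppose that $\delta=N-k(n+1)$ satisfies
\[ -(n+1)\le\delta\le n^2\quad\text{and}\quad\delta+n^2/5\ge\Delta(n-2,d). \]
Then the polynomials in $P_{n,d}$ singular at $k$ general points form a space of dimension $\max(\delta,0)$. If $\delta<0$, the bad $k$-tuples have codimension at least two.
\end{lem}

\begin{proof}
All estimates below are uniform in $d$ and $\K$. Put $m=n-2$ and $N_i=N_{m,d-i}$, so that $N=N_0+2N_1+N_2$.

\medskip\noindent\emph{The degeneration.} Call the variables $(x,z_1,z_2)$. For a parameter $\epsilon\ne0$, write
\[ f=f_0(x)+z_1f_1(x)+z_2f_2(x)+\epsilon^{-2}z_1z_2f_3(x), \]
where $f_0\in P_{m,d}$, $f_1,f_2\in P_{m,d-1}$ and $f_3\in P_{m,d-2}$. Let $e_0,\dots,e_3$ be integers with $e_1+e_2=e_0+e_3+2$. Then $f$ is singular at $(x,\epsilon^{e_1-e_0},\epsilon^{e_2-e_0})$ if and only if
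\[ \epsilon^{e_0}f_0(x)=-\epsilon^{e_1}f_1(x)=-\epsilon^{e_2}f_2(x)=\epsilon^{e_3}f_3(x),\qquad\sum_{i=0}^3\epsilon^{e_i}\nabla f_i(x)=0. \]
This holds in every chart of $(\PP^1)^m$. Suppose that the smallest exponent is $0$ and the largest occurs only once. Equate each of the other three terms to the term with the largest exponent, and divide by its own power of $\epsilon$. The equations are then regular at $\epsilon=0$. There they say that these three $f_i$ vanish at $x$, and that $\sum_{i:e_i=0}\nabla f_i(x)=0$. We use seven types of point.
\[
\begin{array}{c|c|c|c|c}
\text{type}&(e_0,e_1,e_2,e_3)&\text{vanishing}&\text{zero gradient}&\text{number of points}\\\hline
A&(0,3,3,4)&f_0,f_1,f_2&f_0&\text{the rest}\\
A_1&(0,2,1,1)&f_0,f_2,f_3&f_0&a+r+3\\
A_2&(0,1,2,1)&f_0,f_1,f_3&f_0&a\\
B_1&(1,0,4,1)&f_0,f_1,f_3&f_1&b\\
B_2&(1,4,0,1)&f_0,f_2,f_3&f_2&b\\
C&(4,3,3,0)&f_1,f_2,f_3&f_3&c\\
M&(0,0,3,1)&f_0,f_1,f_3&f_0+f_1&3
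\end{array}
\]

\medskip\noindent\emph{The numbers of points.} Since $d\ge4$ and $\binom mi\le\frac ni\binom m{i-1}$, we have
\[ N_2\le N_1\le(1+n/3)N_2,\qquad N_1\le N_0\le(1+n/4)N_1. \]
In particular $k\le(1/4+o(1))N_1$. For an integer $b$, put
\[ a=k-3+(m-1)b-N_1,\qquad R=N_2-2a-2b-6. \]
Raising $b$ by one raises $a$ by $m-1$ and lowers $R$ by $2m$. The least $b$ with $a\ge0$ lies between $(3/4-o(1))N_1/n$ and $(1+o(1))N_1/n$, so for this $b$ we have $R\ge(1/3-o(1))N_2\ge m+2$.

Now take $b$ to be the largest integer with $a\le2n^2$ and $R\ge m+2$. This raises it by $O(n)$. Since $N_1\ge\binom m3$,
\[ a\ge0,\qquad(1/8-o(1))n^2\le b=O(N_1/n). \]
Let $c$ be the least positive integer with $r:=R-(m+1)c\le2m$. Then $r\ge1$. By the maximality of $b$, either $R\le3m+1$ or $a+m-1>2n^2$. Thus
\begin{equation}\label{eq:c}
c=1\quad\text{or}\quad2a\ge3m^2.
\end{equation}
Let $j=k-2b-c$ be the total number of points of types $A,A_1,A_2,M$. Substituting the definitions into $k(m+3)=N_0+2N_1+N_2-\delta$ gives
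\begin{equation}\label{eq:j}
(m+1)j=N_0-(\delta+2b-r).
\end{equation}
As $N_0\ge\binom m4$, we get $j\ge n^3/25$. So the number of points of type $A$ is positive.

\medskip\noindent\emph{The limiting system.} Consider the following five systems of double and simple points in $(\PP^1)^m$. The last column follows from the definitions and (\ref{eq:j}).
\[
\begin{array}{c|c|c|c|c}
\text{system}&\text{unknown}&\text{double}&\text{simple}&\text{number of conditions}\\\hline
\cS_0&f_0&A,A_1,A_2,M&B_1&N_0-(b+\delta-r)<N_0\\
\cS_1&f_1&B_1&A,A_2,C,M&N_1-r<N_1\\
\cS_1'&f_1&B_1,M&A,A_2,C&N_1-r+3m>N_1\\
\cS_2&f_2&B_2&A,A_1,C&N_1\\
\cS_3&f_3&C&A_1,A_2,B_1,B_2,M&N_2
\end{array}
\]
For $\cS_0$, the quantity $s_0$ of Lemma \ref{lem:mixed} is $\delta+2b-r\ge\delta+n^2/5\ge\Delta(m,d)$. Its double points are therefore generically independent, and Lemma \ref{lem:mixed}(a) applies. For $\cS_1$, $\cS_1'$ and $\cS_2$ we have $s_0\ge j-O(n^2)\ge3m^2$. For $\cS_3$, (\ref{eq:c}) gives $c=1$ or $s_0\ge3m^2$. By Lemma \ref{lem:stat}(b), both parts of Lemma \ref{lem:mixed} apply to these four systems.

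At $\epsilon=0$ our equations split into $\cS_2$, $\cS_3$ and a system $\cS$ in the pair $(f_0,f_1)$. Generically, the first two force $f_2=f_3=0$. Let $L$ be the solution space of $\cS$ with the points of type $B_2$ deleted. The projection of $L$ to $f_1$ takes values in the solutions of $\cS_1$, and its kernel is the solution space of $\cS_0$. The kernel of the projection to $f_0$ is the solution space of $\cS_1'$. Hence:
\begin{itemize}
\item[$(\dagger)$] If $\cS_0$, $\cS_1$ and $\cS_1'$ have maximal rank, then $\dim L\le b+\delta$ and $f_0$ determines an element of $L$.
\end{itemize}
In that case each general point of type $B_2$ lowers the dimension by one, until it reaches zero. So the limiting system generically has a solution space of dimension at most $\max(\delta,0)$. By semicontinuity, the same is true for $k$ general double points. The reverse inequality follows by counting equations.

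\medskip\noindent\emph{Codimension two.} Let $\delta<0$, and let $\Phi$ be the reduced equation of the union of the bad hypersurfaces. By symmetry, $\Phi$ has the same degree $\mu$ in each of the $nk$ coordinates. We show that $\mu=0$.

Substitute the chosen powers of $\epsilon$ for the coordinates $z_1,z_2$ of every point. The result is not identically zero, by the previous step. Write it as $\epsilon^t(\Psi+\epsilon\Psi')$, with $\Psi\ne0$ independent of $\epsilon$ and $\Psi'$ polynomial in $\epsilon$. Then $\Psi$ has degree $\mu$ in each remaining coordinate. No component of the hypersurface $\Psi+\epsilon\Psi'=0$ lies in $\epsilon=0$, and having a nonzero solution is a closed condition. So the limiting system has a nonzero solution wherever $\Psi=0$.

Let $\theta$ be an irreducible factor of $\Psi$ that involves a point of type $B_1$. One of $\cS_2$, $\cS$, $\cS_3$ has a nonzero solution along the whole of $\theta=0$. By $(*)$ it is not $\cS_2$.

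Suppose that it is $\cS$. Since $\delta<0$, any $b-1$ points of type $B_2$ generically suffice to eliminate $L$. So $\theta$ involves no point of type $B_2$, by $(*)$. By $(\dagger)$, one of $\cS_0,\cS_1,\cS_1'$ then fails to have maximal rank along $\theta=0$. None of these systems is square. Lemma \ref{lem:mixed}(a) excludes $\cS_0$, in which the points of type $B_1$ are simple, and Lemma \ref{lem:mixed}(b) excludes the other two.

Therefore $\theta$ is the irreducible determinant $D$ of $\cS_3$. It has degree one in each coordinate of a point of type $B_1$, so $D^\mu$ divides $\Psi$. But $D$ has degree $m-1$ in each coordinate of a point of type $C$, and $c\ge1$. Hence $(m-1)\mu\le\mu$, and $\mu=0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:codim}]
Let $d\ge4$. For large $n$, Lemmas \ref{lem:stat}(b) and \ref{lem:step} give
\[ \Delta(n,d)\le\max\{0,\ \Delta(n-2,d)-\lfloor n^2/5\rfloor\}. \]
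Starting from $\Delta(n-8,d)\le\binom{n-8}2$ and applying this three times, we find that $\Delta(n-2,d)=0$ for $n\ge n_0$. The given $k$ has $-(n+1)\le\delta<0$, so Lemma \ref{lem:step} proves the claim.

For $d=3$ we use the Alexander--Hirschowitz theorem \cite{AH}, which is stated there over any infinite field (see also \cite[Section 1]{BO}). It says that for $n\ge5$ no nonzero cubic form on $\PP^n$ is singular at $\lceil\binom{n+3}3/(n+1)\rceil$ general points. Move $n$ of these points to the coordinate points at infinity. The cubics singular at these $n$ points are exactly $P_{n,3}$. Thus $\lceil N/(n+1)\rceil=k-1$ general double points already eliminate $P_{n,3}$. By $(*)$, a bad hypersurface of $k$-tuples involves no point at all, which is impossible.
\end{proof}

\section{Proof of Theorem \ref{thm:exact}}

By Lemma \ref{lem:quantum} we need $R_k=V$. The following is the criterion of \cite[Lemma 2.1]{BM}, transferred to finite fields.

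\begin{lem}\label{lem:zero}
Let $x_1,\dots,x_k\in\F_q^n$ be a tuple that is not bad. Suppose that $\sum_jy_j\ev_{x_j}=0$ for some nonzero $y_1,\dots,y_k\in\F_q$. If $q$ is large enough in terms of $n$ and $k$, then $R_k=V$.
\end{lem}

\begin{proof}
The differential of $\sigma_k$ is surjective at $(x,y)$. Given $T\in V$, the variety $\{(x',y',\lambda):\sigma_k(x',y')=\lambda T\}$ is therefore smooth at the rational point $(x,y,0)$, and $d\lambda$ is nonzero on its tangent space there. The unique geometric component through this point is defined over $\F_q$ and has degree bounded in terms of $n$ and $k$. As $\lambda$ is nonconstant on it, the Lang--Weil estimate gives an $\F_q$-point with $\lambda\ne0$. Then $T=\sigma_k(x',y'/\lambda)$.
\end{proof}

We assemble the tuple from blocks, each of which carries a relation with nonzero coefficients. The blocks come from a family satisfying Lemma \ref{lem:stat}(a) and parametrised by an open subset of an affine space over $\F_q$. For a union of blocks, not being bad is the nonvanishing of some minor of degree $O_n(1)$ in the parameters. So for large $q$ the general members in Lemma \ref{lem:stat}(a) can be taken rational. If each block has $\beta$ points, we obtain
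\begin{equation}\label{eq:blocks}
Q_E\le\beta\Big(\Big\lceil\max_{i\le d}N_{n,i}/\tau_i\Big\rceil+\tau_d\Big).
\end{equation}
Note that $\tau_d\le\beta(n+1)$, that $\tau_0=1$, and that $\tau_i\ge n+1$ for $i\ge1$.

\medskip\noindent\emph{The case $d\ge5$.} Fix distinct $t_0,\dots,t_{n+1}\in\F_q$. A block consists of the $n+2$ points $x(t_l)$ on a curve
\[ x_i(t)=u_i+\frac{w_i}{t-\lambda_i}\qquad(1\le i\le n), \]
where the $u_i,w_i$ are arbitrary and $\lambda_i\notin\{t_0,\dots,t_{n+1}\}$. For multilinear $f$, the function $f(x(t))\prod_i(t-\lambda_i)$ is a polynomial of degree at most $n$. Its divided difference at $t_0,\dots,t_{n+1}$ vanishes, which is the required relation.

To bound $\tau_3$, take $u_i=0$, $w_i=1$ and distinct $\lambda_i$. If $f$ is singular on the block, then $(\partial_if)(x(t))$ vanishes identically, and hence so does its residue $c_{ij}(f)$ at $t=\lambda_j$. Consider the functionals $c_{ij}$ with $i\ne j$ and $i,j<n$. Only $c_{ij}$ and $c_{ji}$ are nonzero on $x_ix_j$ and on $x_ix_jx_n$. Their values there are $(1,1)$ and $\big((\lambda_j-\lambda_n)^{-1},(\lambda_i-\lambda_n)^{-1}\big)$ respectively. So these functionals are independent, and $\tau_i\ge(n-1)(n-2)$ for all $i\ge3$. Since $N\ge\binom n5$, (\ref{eq:blocks}) gives
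\[ Q_E\le(n+2)\Big(\frac N{(n-1)(n-2)}+O(n^2)\Big)=(1+O(1/n))\frac N{n+1}. \]

\medskip\noindent\emph{The cases $d=3,4$.} Let $t=\lfloor n^{1/5}\rfloor$. Let $Y\subseteq\F_q^t$ consist of $0$, the $t$ standard basis vectors, and a vector with nonzero entries whose sum is not $1$. The evaluations of affine functions on $Y$ satisfy a relation with nonzero coefficients. The product of $d-1$ copies of this relation, on $Y^{d-1}$, annihilates every monomial having degree at most one in some group of $t$ variables. Since $d<2(d-1)$, it annihilates all polynomials of degree at most $d$. As blocks we take the images of $Y^{d-1}$ under arbitrary affine maps to $n$-space, so $\beta=(t+2)^{d-1}$.

To bound $\tau_d$, embed $Y^{d-1}$ in the first $(d-1)t$ coordinates. For each $i>(d-1)t$, apply $\partial_i$ to the polynomials $x_ih$, where $h$ is a product of $d-1$ affine functions, one in each group. Such $h$ span a space of functions on $Y^{d-1}$ of dimension $(t+1)^{d-1}$. Hence $\tau_d\ge(n-(d-1)t)(t+1)^{d-1}$. For $i<d$ we have $N_{n,i}/\tau_i=O(n^{d-2})$. Now (\ref{eq:blocks}) gives
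\[ Q_E\le(1+O(1/t))\frac Nn+O(t^{d-1}n^{d-2}+t^{2d-2}n)=(1+O(n^{-1/5}))\frac N{n+1}. \]
Together with Proposition \ref{prop:lower}, this proves Theorem \ref{thm:exact}.

\section{Proof of Theorem \ref{thm:fixed}}

Implied constants now depend on $d$, and logarithms are to base $2$. Put $\eta=(1/\log q+1/n)^{1/2}$. We may assume that $\eta$ is sufficiently small in terms of $d$, since otherwise (\ref{eq:old}) suffices. In particular $q\ge6d$.

We work with the space of \emph{all} polynomials of degree at most $d$, because it is closed under linear substitutions. Let $\tilde V$ be its dual, and let $S_j=\sum_{l\le j}y_l\ev_{x_l}\in\tilde V$ with independent uniform $x_l,y_l$. We first show that $S_j$ has nearly full entropy in slightly more than $n$ variables, and then hash down to $n$ variables. Let $s=\lceil C\eta n\rceil\le n$ and $n'=n+s$, where $C$ is a constant to be chosen. Until it is chosen, no implied constant depends on $C$.

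\medskip\noindent\emph{Entropy in $n'$ variables.} Put $N'=N_{n',d}$ and $k_0=\lceil N'/(n'+1)\rceil+n'+1$. By Lemma \ref{lem:stat}(a) for single points, the Jacobian of $\sigma_{k_0}$ has an $N'\times N'$ submatrix $J$ with $\det J\not\equiv0$. This determinant has degree at most $dN'$, and vanishes at each input to order at least the corank of $J$. The multiplicity Schwartz--Zippel lemma \cite{DKSS} bounds the average vanishing order of a nonzero polynomial by its degree divided by $q$. So the rank $\rho$ of $J$ at a random input satisfies $\E\rho\ge N'(1-d/q)$.

An input can be described by the following data: the value $S_{k_0}$; a nonsingular $\rho\times\rho$ submatrix of $J$, for which there are at most $4^{N'}$ choices; the variables outside the columns of this submatrix; and a nonsingular solution of the resulting $\rho$ equations in $\rho$ unknowns. By B\'ezout's theorem there are at most $(d+1)^{N'}$ such solutions. Comparing entropies,
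\[ H(S_{k_0})\ge(\E\rho)\log q-N'\log(4d+4)=N'\log q-O(N'). \]
Since $\dim\tilde V=N'+O(n^{d-1})$, it follows that $\log|\tilde V|-H(S_{k_0})=O(\eta^2n^d\log q)$. Hence some $j$ with $k_0\le j\le k_0+\eta n^{d-1}$ satisfies $H(S_{j+1})-H(S_j)=O(\eta n\log q)$. Write $S_{j+1}=S_j+y\ev_x$ and $w=(y,S_{j+1})$. Then
\[ I(x;w)\le I(x,y;S_{j+1})=H(S_{j+1})-H(S_j)=O(\eta n\log q). \]

\medskip\noindent\emph{Hashing.} The positive part of $\log(q^{n'}\Pr[x\mid w])$ has expectation at most $I(x;w)+1$. By Markov's inequality, $\Pr[x\mid w]\le q^{-n-s/2}$ except with probability $O(1/C)$. Let $\pi:\F_q^{n'}\to\F_q^n$ be a uniformly random linear surjection. These maps form a universal hash family. By the leftover hash lemma \cite{ILL}, the triple $(\pi,\pi x,w)$ is within total variation distance $O(1/C)+q^{-s/4}$ of $(\pi,x',w)$, where $x'$ is uniform and independent. Fix $C$ so that this distance is at most $1/12$.

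The substitution $f\mapsto f\circ\pi$ carries $S_j$ to the corresponding random sum in $n$ variables. So, in $n$ variables, the laws of $S_j+y\ev_x$ and $S_j+y\ev_{x'}$ are at distance at most $1/6$, on average over independent uniform $x,x',y$.

\medskip\noindent\emph{The size of the support.} Let $\nu$ be the law of $S_j+y_0\ev_0$, with $y_0$ uniform. Let $Z=y(\ev_x-\ev_{x'})+y'\ev_0$, with $y'$ also uniform. The average distance between $\nu$ and its translate by $Z$ is at most $1/6$. For every nonzero polynomial $f$ of degree at most $d$,
\[ 0\le\E\,\chi(Z(f))=\Pr[f(x)=f(x'),\ f(0)=0]\le d/q\le1/6. \]
Expand the unit vector $\psi=\sqrt\nu$ in the Fourier basis. Then
\[ \frac56\le\E_Z\sum_T\psi(T)\psi(T+Z)\le\frac{(\sum_T\psi(T))^2}{|\tilde V|}+\frac16\le\frac{|\operatorname{supp}\nu|}{|\tilde V|}+\frac16. \]
So sums of $j+1$ evaluations cover at least $2/3$ of $\tilde V$. Restriction to $P_{n,d}$ is a linear surjection $\tilde V\to V$, so $|R_{j+1}|\ge\frac23q^N$. Finally, $j+1=(1+O(\eta))N/(n+1)$ because $d\ge3$. Lemma \ref{lem:quantum} and Proposition \ref{prop:lower} now prove Theorem \ref{thm:fixed}.

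\medskip
We end with the elementary bound for small fields. It uses the standard recursion for covering radii of binary Reed--Muller codes, which gives the same leading term for $q=2$ \cite{CL}.

\begin{prop}\label{prop:small}
For all $q\ge3$ and $d\ge2$, we have $Q_E\le\sum_{i<d}\binom{n+1}i$.
\end{prop}

\begin{proof}
Let $\rho(n,d)$ be the least $k$ with $R_k=V$. A functional can be matched on the multiples of $x_n$ by points with $x_n=1$, and then on the other monomials by points with $x_n=0$. Thus $\rho(n,d)\le\rho(n-1,d)+\rho(n-1,d-1)$, and $\rho(0,d)=1$. By induction it suffices to show that $\rho(n,2)\le n+2$.

For $i=n,\dots,2$ in turn, one point of the form $(x_1,\dots,x_{i-1},1,0,\dots,0)$ corrects the values on the monomials $x_lx_i$ with $l<i$. What remains has the form $f\mapsto\gamma f(0)+\frac{d}{dt}f(tv)|_{t=0}$. This is a combination of three evaluations on the line $\{tv\}$.
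\end{proof}

\appendix

\section{Proof of Lemma \ref{lem:closed}}\label{app:closed}

Let $\phi$ be a rational function algebraic over $\K(\Sigma)$. After multiplication by a nonzero element of $\K[\Sigma]$, it is integral over $\K[\Sigma]$, and hence a polynomial. Its homogeneous components are linear combinations of its dilates, so they too are algebraic over $\K(\Sigma)$. We may therefore assume that $\phi$ is a form.

Let $U$ be the open set where $d\Sigma$ is surjective. Near $p\in U$, complete $\Sigma$ to \'etale coordinates $(\Sigma,w)$ using some of the variables. The Taylor series of $\phi$ at $p$ does not involve $w$, because any field $F$ is algebraically closed in $F[[w-w(p)]]$. Thus
\[ \phi=\sum_\beta c_\beta(p)\,(\Sigma-\Sigma(p))^\beta, \]
with coefficients independent of the choice of $w$. Locally, $c_\beta$ is a Hasse derivative of $\phi$ in \'etale coordinates, so it is a regular function on $U$. The complement of $U$ has codimension at least two, so $c_\beta$ extends to a polynomial. Dilating $p$ shows that $c_\beta$ is homogeneous of degree $\deg\phi-|\beta|\deg\Sigma_1$. It therefore vanishes for large $|\beta|$, and $\phi\in\K[\Sigma]$.

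\section{Proof of Lemma \ref{lem:stat}}\label{app:stat}

For $B\in\mathcal B$, let $T(B)\subseteq V$ be the span of the conditions imposed by double points at $B$. For general $B_0,B_1,\dots$, put
\[ W_j=T(B_1)+\dots+T(B_j),\qquad a_j=\dim(T(B_0)\cap W_j). \]
The sequence $a_j$ is nondecreasing and at most $\tau_d$. We claim that if $a_j=a_{j+1}$ and $W_j\ne V$, then for some $0\le i\le d$,
\begin{equation}\label{eq:stat}
a_j=\tau_d-\tau_i\quad\text{and}\quad(j+1)\tau_i\le N_{n,i}.
\end{equation}

Indeed, $T(B_0)\cap W_{j+1}$ then equals the intersection of $T(B_0)$ with the sum of any $j$ of the $j+1$ summands. So $T(B_0)\cap W_j$ is unchanged when one of $B_1,\dots,B_j$ is replaced by a new general member. After $j$ replacements we see that it is a rational function $K(B_0)$ of $B_0$ alone. Let $W$ be the span of the general values of $K$. Then $W\subseteq W_j$, and $W$ is invariant under the symmetries of $\mathcal B$.

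The annihilator of $W$ is a nonzero invariant subspace of $P_{n,d}$. By rescaling, it is spanned by monomials. By translation, these monomials are closed under taking divisors. By permutation, the annihilator is $P_{n,i}$ for some $i$. Now $T(B_0)\cap W_j=T(B_0)\cap W$, which gives $a_j=\tau_d-\tau_i$. By symmetry, the images of $T(B_0),\dots,T(B_j)$ in $V/W=P_{n,i}^*$ form a direct sum. This proves (\ref{eq:stat}).

For (a), note that (\ref{eq:stat}) is impossible when $j\ge\max_iN_{n,i}/\tau_i$. From then on $a_j$ increases strictly until $W_j=V$, which takes at most $\tau_d$ steps.

For (b), let $\mathcal B$ be the family of single points. Then $\tau_i=n+1$ for $i\ge1$ and $\tau_0=N_{n,0}=1$, so (\ref{eq:stat}) forces $a_j=0$. If $j$ general double points are dependent, then $a_{j-1}\ge1$. For $l\ge j-1$, the increments $\dim W_{l+1}-\dim W_l=n+1-a_l$ are then at most $n$ and decrease strictly until $W_l=V$. Hence
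\[ N\le(j-1)(n+1)+\binom{n+1}2=j(n+1)+\binom n2-1. \]

\section{Proof of Lemma \ref{lem:mixed}}\label{app:mixed}

Evaluations span the dual of $P_{m,e}$. So general simple points extend any independent set of double points to a system of maximal rank.

First let $s=s_0$, and let $D\ne0$ be the determinant. It has degree one in each coordinate of a simple point. To find its degree in the first coordinate of a double point $(x_1,x')$, write $f=g+x_1h$. The conditions are $g(x')=h(x')=0$ together with $m-1$ equations $\partial_ig(x')+x_1\partial_ih(x')=0$. So this degree is $m-1$.

The irreducible factors of $D$ partition the $sm$ coordinates of the simple points into classes. The partition is invariant under permuting the simple points and under permuting the $m$ variables. Since $D$ vanishes when the first two simple points coincide, so does some factor $\psi$. For some $i$, it must involve the $i$th coordinates of both points. By symmetry, for each $i$, the $i$th coordinates of all the simple points lie in one class.

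Suppose that $\psi$ involved no further coordinate of a simple point. Then it would vanish whenever the first two simple points have the same $i$th coordinate. Being irreducible, it would be the equation of that diagonal, which does not involve the third simple point. This is a contradiction. So some class contains two different variables, and by symmetry there is only one class. Thus $\psi$ involves all the simple points, and every other factor of $D$ involves none. Along the zero set of such a factor, $D$ vanishes for all choices of the simple points, so the double points are dependent.

Now let $s\ne s_0$, and let $E$ be an irreducible hypersurface along which the rank is not maximal. If $s<s_0$, add $s_0-s$ simple points. The equation of $E$ divides the resulting determinant and does not involve the new points, so it is not $\psi$. If $s>s_0$, then $E$ involves no simple point by $(*)$, and its equation divides the determinant of any square subsystem with $s_0$ simple points. In both cases $E$ involves no simple point, and the double points are dependent along it. This proves (a).

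For (b), it remains to show that the $j$ double points cannot be dependent along a hypersurface. Suppose they are, and that the hypersurface involves the first coordinate of the last point. Fix all other coordinates generally, so that the last point moves on a line $\ell=\PP^1\times\{x'\}$, which meets the hypersurface. Since $e\ge2$, every point of $\ell$ imposes $m+1$ independent conditions. These lie in the space $T_\ell$ spanned by the values and gradients of $g$ and $h$ at $x'$, and $\dim T_\ell\le2m$. With $W_l$ the span of the conditions of $l$ general double points, we conclude that $T_\ell\cap W_{j-1}\ne0$.

This is impossible for $j=1$. Otherwise $s_0\ge3m^2\ge2m(m+1)+\binom m2$, so $j+2m$ general double points are independent by Lemma \ref{lem:stat}(b). Suppose that $T_\ell\cap W_l=T_\ell\cap W_{l+1}$ for some $l$ with $j-1\le l<j+2m$. By symmetry, this nonzero space lies in the sum of any $l$ of the $l+1$ independent summands of $W_{l+1}$, which is absurd. So $\dim(T_\ell\cap W_l)$ increases strictly $2m+1$ times, contradicting $\dim T_\ell\le2m$.

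\end{document}
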